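# Planning with General Attention Is Decidable When Attention Shifts Are Stratified

Claude

*Autonomous unpublished manuscript*

## Abstract

In the logic of general attention, agents learn only the formulas they attend to, and they may attend to each other's attention. We ask whether one can decide if some sequence of actions exposes or corrects an attentional bias, given a finite model and finitely many actions. We extend the logic with changes of facts and of attention, each noticed by the agents who attend to the formula being changed. We show that only finitely many states are reachable, up to bisimilarity, whenever the attention shifts are *stratified*. This condition keeps attention from depending on beliefs or on the changes it governs. It admits all unconditional shifts, and it allows arbitrary formulas in revelations and goals. Plan existence is NEXPTIME-complete for revelations alone, EXPSPACE-complete with factual change and unconditional shifts of any order, and 2EXPSPACE-complete for all stratified tasks. In contrast, it is undecidable for revelations together with one fixed action by which two agents attend to what they already believe.

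## 1 Introduction

An agent who overlooks part of what she is told can sometimes be helped. One can repeat the information, draw her attention to it, or let others see that her attention has shifted. Each intervention may itself go unnoticed, and so create new false beliefs. Finding a sequence of interventions that works is a planning problem.

Belardinelli, Bolander and Watzl [2025] introduced a dynamic epistemic logic (DEL) of general attention, motivated by AI systems that could detect and correct attentional biases. Earlier logics treated all-or-nothing attention [Bolander et al., 2016] or attention to atoms [Belardinelli and Bolander, 2023]. Theirs allows attention to any formula, including formulas about attention. It describes the effect of a given revelation, but does not address whether a suitable sequence of events can be found.

The general results are discouraging. Plan existence in DEL is undecidable [Bolander and Andersen, 2011; Aucher and Bolander, 2013], even with preconditions of modal depth one and no factual change [Achilleos, 2026]. The main decidable multi-agent classes require propositional conditions [Yu et al., 2013], or actions that do not enlarge the model [Bolander et al., 2020]. Burigana et al. [2023] obtain decidability from a commutativity axiom for knowledge. Their result covers the action language $m\mathcal A^*$ [Baral et al., 2022] once oblivious agents are removed. Closest in subject, Belardinelli and Rendsvig [2021] prove decidability when attention is a budget that eventually runs out. None of these restrictions holds here. Revelations have modal preconditions, leave agents oblivious, enlarge the model, and can be repeated freely.

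We obtain decidability from a different source. A change in $\chi$ is noticed by those who attend to $\chi$, and a change in that attention is noticed by those who attend to it. These dependencies always point to a higher order of attention, so they have no cycles. This is enough to confine all plans to one finite frame.

Our contributions are the following:

1. *A finiteness theorem* for tasks with stratified attention shifts, with no bound on modal depth or plan length (Theorem 1).
2. *The exact complexity of plan existence* for revelations, for unconditional shifts, and for stratified shifts (Theorem 2). The first case concerns the original logic without any extension.
3. *Undecidability* as soon as attention may depend on belief, or on a changing fact that it is directed at (Theorem 3).

Proofs are sketched after each theorem and given in full in the appendix.

## 2 DEL and General Attention

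Let $Ag$ and $P$ be finite sets of agents and atoms. We use the language of general attention, with common belief added:

$$\varphi ::= \top \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid B_a\varphi \mid A_a\varphi \mid C\varphi \mid [\mathcal C,e]\varphi .$$

Here $B_a$ is belief, $A_a$ is attention, and $(\mathcal C,e)$ is a pointed event model as in Definition 2. A *fluent* is an atom or an *attention formula* $A_a\varphi$. Its *order* is the number of attention operators with which it begins. Attention sets are arbitrary sets of formulas, so we merge them into the valuation.

**Definition 1 (Attention model).** An *attention model* is a triple $\mathcal M=(W,R,V)$, where $R_a\subseteq W^2$ for each agent $a$ and $V(w)$ is a set of fluents. A fluent holds at $w$ iff it belongs to $V(w)$. The operator $B_a$ quantifies over $R_a$-successors, and $C$ over the transitive closure of $\bigcup_a R_a$. A *state* is a pointed model. A model is *KD45* if each $R_a$ is serial, transitive and Euclidean.

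**Definition 2 (Edge-conditioned event model** [Bolander, 2018; Belardinelli et al., 2025]**).** An *edge-conditioned event model* $\mathcal C$ has finitely many events $e$, each with a precondition and a finite set of postconditions $\chi:=\theta$ for distinct fluents $\chi$. Each agent has finitely many edges $(e{:}\varphi,\,f{:}\psi)$.

The worlds of $\mathcal M\otimes\mathcal C$ are the pairs $(w,e)$ such that $w$ satisfies the precondition of $e$. There is an $a$-edge from $(w,e)$ to $(w',f)$ iff $wR_aw'$ and some $a$-edge $(e{:}\varphi,f{:}\psi)$ has $w\vDash\varphi$ and $w'\vDash\psi$. If $e$ has the postcondition $\chi:=\theta$, then $\chi$ holds at $(w,e)$ iff $w\vDash\theta$. Other fluents keep their values. The formula $[\mathcal C,e]\varphi$ holds at $w$ iff $\varphi$ holds at $(w,e)$ whenever that world exists.

## 3 Attention Actions and Planning

A *signal* $s$ is a *revelation* $!\varphi$ or an *assignment* $\chi:=\theta$ to a fluent $\chi$. Its *topic* $\tau_s$ is $\varphi$ or $\chi$, respectively. An assignment to an attention formula is a *shift*.

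**Definition 3 (Attention action).** An *attention action* $\alpha$ is a finite set of signals with at most one assignment per fluent. Its event model has the subsets $S\subseteq\alpha$ as events, and $\alpha$ is the actual event. The precondition $pre(S)$ is the conjunction of the formulas revealed in $S$. The postconditions of $S$ are its assignments. For all $T\subseteq S\subseteq\alpha$, agent $a$ has the edge

$$\Bigl(S:\bigwedge_{s\in T}A_a\tau_s\wedge\bigwedge_{s\in S\setminus T}\neg A_a\tau_s,\quad T:\bigwedge_{s\in T}A_a\tau_s\Bigr).$$

For $\alpha=\{!\varphi:\varphi\in\Gamma\}$ this is the event model $\mathcal R(\Gamma)$ of Belardinelli et al. [2025], with events indexed by subsets. Assignments are our addition, and they are noticed by the same rule. Changes of attention and observability were modelled earlier by Bolander et al. [2016] and Bolander [2018].

Write $att_a(w)=\{s\in\alpha: A_a\tau_s\in V(w)\}$. For worlds of $\mathcal M\otimes\alpha$, the definition gives

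$$(w,S)\,R_a\,(w',T)\quad\text{iff}\quad wR_aw',\ \ T=S\cap att_a(w),\ \text{ and }\ T\subseteq att_a(w'). \tag{1}$$

**Definition 4 (Planning task).** A *task* $\Pi$ consists of a finite state $((W,R,V),w_0)$, a finite set of attention actions given as lists of signals, and a goal formula. An action is *applicable* if its revealed formulas hold at the actual world. A *plan* is a sequence of successively applicable actions after which the goal holds. *Plan existence* asks whether $\Pi$ has a plan.

Let $F$ consist of the fluents occurring in the actions or the goal, together with $A_a\tau$ for all agents $a$ and topics $\tau$. Valuations and bisimulations are restricted to $F$. Bisimilar states agree on the formulas of the task and remain bisimilar under its actions.

**Example 1.** A reviewer $a$ and a chair $b$ are uncertain about $q$, which says that a candidate teaches well. There are two worlds, both relations are universal, and $q$ holds only at the actual world. At both worlds all attention formulas are true except $A_aq$ and $A_bA_aq$. So the reviewer ignores teaching, and the chair would miss a change in this.

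An AI assistant wants $q$ to become common belief. Revealing $q$ leaves $a$ uncertain. The sequence $\{A_aq:=\top\},\{!q\}$ yields $B_aq\wedge B_b\neg B_aq$, since the chair missed the correction. If the assistant first performs the second-order shift $\{A_bA_aq:=\top\}$, the same sequence yields $Cq$.

**Definition 5 (Stratified task).** A *ranking* of $\Pi$ is a map $r:F\to\{0,\dots,d\}$ such that:

- **(S1)** For all agents $a$, we have $r(A_a\varphi)>0$ for each revelation $!\varphi$, and $r(A_a\chi)>r(\chi)$ for each assignment $\chi:=\theta$.
- **(S2)** In each assignment $\chi:=\theta$ with $r(\chi)>0$, the formula $\theta$ is a Boolean combination of fluents of rank at least $r(\chi)$.

A task is *stratified* if it has a ranking. Its *height* is the least possible $d$.

Revealed formulas, goals, and assignments to fluents of rank $0$ are unrestricted. A task has *unconditional shifts* if each of its shifts assigns $\top$ or $\bot$. Every such task is stratified, whatever its assignments to atoms, because order is a ranking. The same ranking admits gaze following:

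$$A_a\varphi:=A_a\varphi\vee(A_aA_b\varphi\wedge A_b\varphi).$$

## 4 Finiteness and Complexity

**Theorem 1 (Finiteness).** *Let $\Pi$ be a stratified task of height $d$, and let $m=|W|\cdot|Ag|$. Every reachable state is bisimilar to one with at most $|W|(m+1)^{\ell}$ worlds, where $\ell=\binom{m+d}{d}$. If $\Pi$ has unconditional shifts, $\ell$ can instead be taken polynomial in $|\Pi|$, whatever the orders of the shifts.*

*Proof Sketch.* By (1), a chain of perspectives determines which signals are noticed at its end. We construct an automaton that reads such chains and changes state at every step where a signal could be lost, at any time in any plan. It changes state at most $\ell$ times, and all other steps can be forgotten. The shortened chains form one finite frame on which every action can be executed in place. ∎

**Theorem 2 (Complexity).** *Plan existence is*

1. *NEXPTIME-complete for tasks whose signals are all revelations;*
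2. *EXPSPACE-complete for tasks with unconditional shifts, and for stratified tasks of height at most $d$, for each fixed $d\ge1$;*
3. *2EXPSPACE-complete for stratified tasks.*

*The lower bounds hold for two agents, KD45 initial models, and formulas without common belief or dynamic modalities.*

*Proof Sketch.* For the upper bounds, we search the state space of Theorem 1. For the lower bound in 1, the plan spells out a tiling, and exponentially many perspectives each inspect two of its cells. For 2 and 3, chains of perspectives serve as the tape cells of a Turing machine. With height $k+O(1)$, conditional shifts can read any of the $2^k$ bits of a cell's address. ∎

So unconditional shifts of arbitrary order keep the problem in the class it occupies with factual change and fixed attention. Conditional shifts of unbounded height cost one further exponential.

**Other observability rules.** The proof for stratified tasks allows two changes to Definition 3. The formula $A_a\tau_s$ may be replaced by any Boolean combination of fluents that each meet the rank requirement in (S1). Edges may also carry further source and target conditions, since these only delete edges of the finite frame. Decidability therefore extends to event models of this form with fully observant, partially observant and oblivious agents, provided that observability is stratified.

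## 5 Attention with Feedback

Condition (S2) excludes belief operators and fluents of lower rank. Neither exclusion can be dropped.

**Theorem 3 (Undecidability).** *Plan existence is undecidable for two agents, KD45 initial models, and formulas of belief depth one without common belief or dynamic modalities. This holds when all actions consist of revelations, except for either*

1. *the single action $\{A_ap:=B_ap,\ A_bq:=B_bq\}$; or*
2. *the two actions $\{p:=\top\}$ and $\{A_ap:=A_ap\vee p\}$.*

*Proof Sketch.* In both cases, each round carries the information $p$ further down the hierarchy of beliefs. This marks off a finite segment of any desired length. Revelations attended to by everyone then simulate a counter machine on that segment. ∎

The first action is a simple form of confirmation bias. In the second case, a fact captures attention by becoming true. The event models in Theorems 2 and 3 all come from Definition 3. The difference lies in what attention may depend on.

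## Concluding Remarks

Whether an attentional bias can be exposed or corrected with a finite repertoire of actions is decidable when shifts are stratified. It becomes undecidable when attention follows belief. We have considered sequential plans from a given actual world. We have not treated capacity limits or recovery from false beliefs. It would be useful to know which rules for allocating limited attention preserve Theorem 1.

# APPENDIX

## A Finiteness and Upper Bounds

### A.1 Monitors

Fix a task with a ranking $r:F\to\{0,\dots,d\}$, and let $F^+$ be the set of fluents of positive rank. Let $\Sigma=W\times Ag$, so that $m=|\Sigma|$. The letter $(w,a)$ stands for leaving $w$ along an $a$-edge. Words need not describe actual paths.

Take any sequence $\alpha_0,\alpha_1,\dots$ of actions, applicable or not. We define sets $V_t(u,w)\subseteq F^+$ for $u\in\Sigma^*$ and $w\in W$, and a *scope* $L_t(\tau)\subseteq\Sigma^*$ for each topic $\tau$:

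- $V_0(u,w)=V(w)\cap F^+$.
- $u\in L_t(\tau)$ iff $A_a\tau\in V_t(v,w)$ for every prefix $v(w,a)$ of $u$.
- If $\chi\in F^+$, $(\chi:=\theta)\in\alpha_t$ and $u\in L_t(\chi)$, then $\chi\in V_{t+1}(u,w)$ iff $V_t(u,w)\vDash\theta$. All other values are unchanged.

This is well defined by (S1) and (S2). Each scope contains the empty word $\varepsilon$ and is closed under prefixes.

Given a deterministic automaton over $\Sigma$, call a position of a word *critical* if the automaton changes state on reading it.

**Definition 6 (Monitor).** The automaton is a *monitor of depth $\ell$* if:

- **(M1)** Every word has at most $\ell$ critical positions.
- **(M2)** For every action sequence, time $t$ and topic $\tau$, if $u\in L_t(\tau)$ and $u\sigma\notin L_t(\tau)$, then the last position of $u\sigma$ is critical.

Let $\bar u$ be $u$ with its non-critical positions deleted. Then $u$ and $\bar u$ lead to the same state. Moreover, $\overline{u\sigma}$ is $\bar u\sigma$ if the last position is critical, and $\bar u$ otherwise. The set $U=\{\bar u:u\in\Sigma^*\}$ is closed under prefixes and has at most $(m+1)^\ell$ elements.

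**Lemma 1.** *For a monitor, $V_t(u,w)=V_t(\bar u,w)$, and $u\in L_t(\tau)$ iff $\bar u\in L_t(\tau)$.*

*Proof.* The first statement holds at time $0$, and both statements at $t$ imply the first at $t+1$. So assume the first at $t$. We prove the second by induction on the word. It is trivial for $\varepsilon$. Consider $u\sigma$ with $\sigma=(w,a)$.

If $u\notin L_t(\tau)$, then $\bar u\notin L_t(\tau)$, and prefix closure excludes both $u\sigma$ and $\overline{u\sigma}$. Otherwise $u,\bar u\in L_t(\tau)$. If the last position is not critical, then $u\sigma\in L_t(\tau)$ by (M2), and $\overline{u\sigma}=\bar u\in L_t(\tau)$. If it is critical, then $u\sigma\in L_t(\tau)$ iff $A_a\tau\in V_t(u,w)=V_t(\bar u,w)$, iff $\bar u\sigma\in L_t(\tau)$. ∎

### A.2 Executing actions on one frame

The *cover* has the worlds $U\times W$ and the actual world $(\varepsilon,w_0)$. It has an $a$-edge from $(u,w)$ to $(\overline{u(w,a)},w')$ whenever $wR_aw'$.

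A *view* consists of a set of *present* worlds containing the actual one, a set of present edges between them, and a valuation of $F$ on all of $U\times W$. Formulas are evaluated in the present part. Boolean combinations of fluents can also be evaluated at absent worlds. In the initial view everything is present, and $(u,w)$ has the valuation $V(w)$.

Let $\alpha$ be applicable in a view $\mathcal N$. For $u\in U$, put

$$S(u)=\{s\in\alpha: A_a\tau_s\text{ holds at }(v,w)\text{ for every prefix }v(w,a)\text{ of }u\}.$$

The next view is obtained as follows, with all formulas evaluated in $\mathcal N$:

1. Delete each present world $(u,w)$ that falsifies $pre(S(u))$, together with its edges.
2. Delete each $a$-edge into a world $(u,w)$ with $S(u)\not\subseteq att_a(u,w)$.
3. Perform the assignments of $S(u)$ at $(u,w)$. At absent worlds, perform only those to $F^+$.

**Lemma 2.** *Given a monitor, the same action sequences are applicable to the initial state and the initial view, and they lead to bisimilar results.*

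*Proof.* The projection to $W$ is a bisimulation from the initial view to the initial state. By induction on $t$, the view after $t$ steps gives $(u,w)$ the valuation $V_t(u,w)$ on $F^+$, and hence $S(u)=\{s\in\alpha_t:u\in L_t(\tau_s)\}$.

Let $\mathcal N$ be this view. Consider an $a$-edge from $x=(u,w)$ to $y=(u',w')$. Since $u'=\overline{u(w,a)}$, Lemma 1 gives $S(u')=S(u)\cap att_a(x)$. By (1), the $a$-successors of a world $(x,S(u))$ of $\mathcal N\otimes\alpha_t$ are therefore exactly the pairs $(y,S(u'))$ such that $y$ is an $a$-successor of $x$ in $\mathcal N$, $y\vDash pre(S(u'))$, and $S(u')\subseteq att_a(y)$. Also $S(\varepsilon)=\alpha_t$.

Thus $x\mapsto(x,S(u))$ is an isomorphism from the present part of the next view onto a submodel of $\mathcal N\otimes\alpha_t$ that is closed under successors. It preserves the actual world, so it is a bisimulation of states. The lemma follows by induction. ∎

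### A.3 A monitor for stratified tasks

The next automaton is a cascade of the kind familiar from $\mathcal R$-trivial languages [Brzozowski and Fich, 1980]. The same binomial bound occurs for piecewise testable languages [Masopust and Thomazo, 2017].

**Lemma 3.** *There is a monitor of depth $\binom{m+d}{d}$.*

*Proof.* Let $\equiv_0$ identify all words. Given $\equiv_k$, with classes $[v]_k$, put

$$I_k(u)=\{([v]_k,\sigma): v\sigma\text{ is a prefix of }u\}.$$

Let $u\equiv_{k+1}u'$ iff $u\equiv_k u'$ and $I_k(u)=I_k(u')$. Since $I_k(u\sigma)=I_k(u)\cup\{([u]_k,\sigma)\}$, each $\equiv_k$ is a right congruence of finite index. The automaton has the classes of $\equiv_d$ as states.

For (M1), let $\Lambda_k(u)=\{\sigma:u\sigma\equiv_k u\}$. This set depends only on $[u]_k$, and

$$\Lambda_{k+1}(u)=\{\sigma\in\Lambda_k(u):([u]_k,\sigma)\in I_k(u)\}.$$

Suppose $u\sigma\not\equiv_d u$, and let $k<d$ be greatest with $u\sigma\equiv_k u$. Reading $\sigma$ leaves $\Lambda_0,\dots,\Lambda_k$ unchanged, and it adds the new element $\sigma$ to $\Lambda_{k+1}$. So the vector $(|\Lambda_1|,\dots,|\Lambda_d|)$ increases lexicographically at critical positions and is unchanged elsewhere. Its entries form a non-increasing sequence in $\{0,\dots,m\}$. There are $\binom{m+d}{d}$ such vectors.

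*Claim.* If $r(\chi)=k>0$, then whether $\chi\in V_t(u,w)$ depends only on $w$ and $[u]_{d-k}$.

*Proof of Claim.* We use induction on $t$, the case $t=0$ being clear. Suppose $\alpha_t$ contains $\chi:=\theta$. By (S1), $k<d$, and the value of each $A_a\chi$ at $(v,w)$ depends only on $w$ and $[v]_{d-k-1}$. So membership of $u$ in $L_t(\chi)$ depends only on $I_{d-k-1}(u)$, and hence only on $[u]_{d-k}$. By (S2), the value of $\theta$ depends only on $w$ and $[u]_{d-k}$. This proves the claim.

For any topic $\tau$, each $A_a\tau$ has positive rank. By the claim, membership of $u$ in $L_t(\tau)$ depends only on $I_{d-1}(u)$. Thus $L_t(\tau)$ is a union of classes of $\equiv_d$, which gives (M2). ∎

### A.4 A monitor for unconditional shifts

For this case we locate all possible ends of scopes by polynomially many left-to-right searches. These are rankers in the sense of Weis and Immerman [2009], with sets of letters in place of letters.

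**Lemma 4.** *A task with unconditional shifts, ranked by order, has a monitor of depth $O(|F|^4)$.*

*Proof.* Let $\Sigma_a=W\times\{a\}$. For $\psi=A_a\tau$, let $Z(\psi)=\{(w,a):\psi\notin V(w)\}$.

Take a topic $\tau$ and agents $a_1,\dots,a_k$, with $k\geq1$, such that each $\psi_i=A_{a_i}\cdots A_{a_1}\tau$ lies in $F$. For $0\le j\le k$, the sequence of sets

$$\Sigma_{a_k}\cdots\Sigma_{a_{j+1}}\,Z(\psi_j)\cdots Z(\psi_1)$$

is a *pattern for $\tau$*. It is *plain* if $j=0$. A pattern is determined by $\psi_k$, $k$ and $j$, and $k\le|F|$. So the total length of all patterns is $O(|F|^4)$. For $\psi=A_a\tau$ we have two closure properties:

- If $\pi$ is empty or a pattern for $\psi$, then $\pi Z(\psi)$ is a pattern for $\tau$.
- If $\pi$ is empty or a plain pattern for $\psi$, then $\pi\Sigma_a$ is a plain pattern for $\tau$.

The automaton stores, for each pattern, the length of its longest prefix matched by a subsequence of the input. These numbers only grow, which gives (M1).

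For (M2), fix an action sequence and a word $\sigma_1\cdots\sigma_n$, now writing $\sigma_i=(w_i,a_i)$. For $Y\subseteq\Sigma$, let $next(x,Y)$ be the least $i>x$ with $\sigma_i\in Y$, or $\infty$ if there is none. Put $pos(\varepsilon)=0$ and $pos(\pi Y)=next(pos(\pi),Y)$. For every pattern $\pi$, the position $pos(\pi)$ is critical if it is finite.

Say that $\psi$ holds at position $i$ at time $t$ if $\psi\in V_t(\sigma_1\cdots\sigma_{i-1},w_i)$. Define:

- $cut_t(\tau)$ as the least $i$ at which $A_{a_i}\tau$ fails at time $t$, or $\infty$ if there is none;
- $ext_t(\psi)$ as the maximum of $cut_{t'}(\psi)$ over the times $t'<t$ at which $\psi$ is assigned, or $0$ if there are none;
- $bd_t(\tau)=\min_a next(ext_t(A_a\tau),Z(A_a\tau))$.

An assignment to $\psi$ at time $t$ overwrites exactly the positions $i\le cut_t(\psi)$. So $\psi$ still has its initial values beyond $ext_t(\psi)$. It follows that $cut_t(\tau)\le bd_t(\tau)$. Also, $bd_t(\tau)$ is non-decreasing in $t$.

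*Claim.* If $c=cut_t(\tau)$ is finite, then $c=pos(\pi)$ for a pattern $\pi$ for $\tau$. If $c<bd_t(\tau)$, then $\pi$ can be chosen plain.

*Proof of Claim.* We use induction on $t$. Let $a=a_c$, $\psi=A_a\tau$ and $e=ext_t(\psi)$.

Suppose $c>e$. By the minimality of $c$, we have $c=next(e,Z(\psi))\ge bd_t(\tau)$, so a plain pattern is not required. Either $e=0$, or by induction $e=pos(\pi)$ for a pattern $\pi$ for $\psi$. The first closure property gives the claim.

Suppose $c\le e$. Let $t'<t$ be the last time at which $\psi$ was overwritten at position $c$. That assignment wrote $\bot$ at all positions up to $c$. Let $x$ be the largest $cut_{t''}(\psi)$ over the assignments to $\psi$ at times $t'<t''<t$, or $0$ if there are none. Then $x<c$, and at time $t$ the fluent $\psi$ fails at all positions $x+1,\dots,c$. By minimality, $c=next(x,\Sigma_a)$. If $x\ne0$, then for some such $t''$,

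$$x=cut_{t''}(\psi)<c\le cut_{t'}(\psi)\le bd_{t'}(\psi)\le bd_{t''}(\psi).$$

By induction, $x$ is then the position of a plain pattern for $\psi$. The second closure property gives the claim.

In the situation of (M2), the last position of $u\sigma$ is $cut_t(\tau)$. By the claim it is critical. ∎

**Proof of Theorem 1.** Combine Lemma 2 with Lemma 3 or Lemma 4. ∎

**Proof of the upper bounds in Theorem 2.** Let $n=|\Pi|$. Unused positive ranks can be removed, so the height is at most $|F|$. A ranking of least height can therefore be found by exhaustive search in exponential time.

For both monitors, the critical positions of a word are computable in time polynomial in $n$ and the length of the word. For Lemma 3, compute $\equiv_1,\dots,\equiv_d$ in turn on its prefixes. So the cover is computable in time polynomial in $n$ and $K=|W|(m+1)^\ell$.

Evaluating a formula on a view builds products with at most $K2^n$ worlds. Hence applicability, the next view and the truth of the goal are computable in time $(K2^n)^{O(1)}$.

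By Lemma 2, we can guess a plan one action at a time and store only the current view. For unconditional shifts or fixed height, $\ell$ is polynomial in $n$. In general, $\ell\le2^{m+d}$. Savitch's theorem gives EXPSPACE and 2EXPSPACE, respectively.

With revelations alone, Lemma 4 applies, and each step that changes the view deletes a world or an edge. A shortest plan thus has at most exponential length, which gives NEXPTIME. ∎

## B Lower Bounds

### B.1 Layered models

Let $Ag=\{a,b\}$. Take disjoint nonempty finite sets of worlds $X_0=\{w_0\},X_1,\dots,X_H$, with $H\ge2$, and put $X_i=X_{i-2}$ for $i>H$. The *owner* of layer $i$ is $a$ for odd $i$ and $b$ for even $i$. At a world of $X_i$, the owner considers exactly $X_i$ possible, and the other agent exactly $X_{i+1}$. This *layered model* is KD45. Atoms $own_a$ and $own_b$ indicate the owner. Unless stated otherwise, both agents initially attend to every topic everywhere.

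We unfold the model into a bisimilar infinite tree. Its nodes at *level* $i$ are the words $x_1\cdots x_i$ with $x_j\in X_j$. A node has the valuation of its last letter, and the root has that of $w_0$. The owner considers the node and its siblings possible. The other agent considers its children possible.

A *tree state* is a nonempty prefix-closed set of nodes, with the induced relations, any valuation, and the root as actual world. It is *lucid* if $b$ attends to all topics at the root, and the owner of any other node attends there to every topic that she attends to at its parent. In particular, it is lucid if owners attend to all topics. A topic *reaches* a node if the non-owner attends to it at every proper prefix of that node.

**Lemma 5.** *Applying an applicable action $\alpha$ to a lucid tree state has the following effect, up to bisimilarity. For each $!\varphi\in\alpha$, the nodes that are reached by $\varphi$ and falsify it are deleted with their descendants. Simultaneously, each $(\chi:=\theta)\in\alpha$ is performed at the nodes reached by $\chi$.*

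*Proof.* Let $S(u)$ be the set of signals whose topics reach $u$. Let $u$ be a child of $v$, and let $j$ own $u$. Then $S(u)=S(v)\cap att_j(v)$, and this set is contained in $att_j(u)$ by lucidity. Siblings have the same set $S$. At the root, $S(\varepsilon)=\alpha=att_b(\varepsilon)$.

By (1), the successors of $(u,S(u))$ for either agent are therefore the pairs $(u',S(u'))$, where $u'$ is a successor of $u$ for that agent and satisfies $pre(S(u'))$. The reachable part of the product is thus the stated tree. ∎

### B.2 Tables as words

Let $D$ be a finite set, and let $u$ be a word over $(\{1,\dots,k\}\times\{0,1\})\cup D$. For $x\in\{0,1\}^k$, take the leftmost occurrence of $(1,x_1)\cdots(k,x_k)$ as a subsequence of $u$. Let $u[x]$ be the first letter from $D$ after it. This value may be undefined.

**Lemma 6.** *For every $f:\{0,1\}^k\to D$ there is a word $u$ of length $3\cdot2^k-2$ with $u[x]=f(x)$ for all $x$.*

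*Proof.* Put $u_y=f(y)$ for $|y|=k$, and $u_y=(i,0)\,u_{y0}\,(i,1)\,u_{y1}$ for $|y|=i-1<k$. Take $u=u_\varepsilon$. Since $u_{y0}$ does not contain $(i,1)$, induction on $i$ shows that the leftmost occurrence of $(1,x_1)\cdots(i,x_i)$ ends immediately before the factor $u_{x_1\cdots x_i}$. ∎

### B.3 Revelations

**Proof of the lower bound in Theorem 2(1).** The following problem is NEXPTIME-complete [Papadimitriou, 1994, Ch. 20]. Given tiles $D$, horizontal and vertical compatibility relations, a tile $t_0$, and $n$ in unary, can the $2^n\times2^n$ square be tiled with $t_0$ at the origin? Name its cells by words in $\{0,1\}^k$, where $k=2n$.

Layers $1,\dots,2k$ are copies of $\{0,1\}$. A node at level $2k$ is thus a pair $(x^0,x^1)$ of cells. Layer $2k+1$ contains a blank world and *marks* $\mu^j_{i,\beta}$ and $\mu^j_t$, for $j,\beta\in\{0,1\}$, $1\le i\le k$ and $t\in D$. Each mark is also an atom, true only at that world. The last layer, $2k+2$, has one world. Define

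$$ready^j_0=\top,\qquad ready^j_i=B_a\neg\mu^j_{i,0}\vee B_a\neg\mu^j_{i,1},\qquad done^j=\bigvee_{t\in D}B_a\neg\mu^j_t,$$

$$\varphi^j_{i,\beta}=\neg(\mu^j_{i,\beta}\wedge ready^j_{i-1}),\qquad \varphi^j_t=\neg(\mu^j_t\wedge ready^j_k\wedge\neg done^j).$$

The actions are $\{!\varphi^0_{i,\beta},!\varphi^1_{i,\beta}\}$, named $(i,\beta)$, and $\{!\varphi^0_t,!\varphi^1_t\}$, named $t$. The only failures of attention are these: at the world $1-\beta$ of layer $jk+i$, the non-owner ignores $\varphi^j_{i,\beta}$. All states are lucid, and all actions are always applicable.

At a node $(x^0,x^1)$ and at its children, $B_a$ inspects exactly those children. The topic $\varphi^j_{i,\beta}$ reaches them iff $x^j_i=\beta$, and $\varphi^j_t$ always does. By Lemma 5 and induction on an action sequence $u$, the following holds among these children after $u$:

- $\mu^j_{i,\beta}$ is missing iff $\beta=x^j_i$ and $(1,x^j_1)\cdots(i,x^j_i)$ is a subsequence of $u$;
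- $\mu^j_t$ is missing iff $u[x^j]=t$.

So when $done^j$ holds, the formulas $B_a\neg\mu$ determine both $x^j$ and $u[x^j]$. Let $check$ be a polynomial-size Boolean combination of them with the following meaning. If $x^0$ is the origin, its tile is $t_0$. If $x^1$ is the right or upper neighbour of $x^0$, their tiles are compatible in that direction.

The goal $(B_aB_b)^k(done^0\wedge done^1\wedge check)$ holds after $u$ iff $x\mapsto u[x]$ is total and is a valid tiling. By Lemma 6, every tiling arises in this way. ∎

### B.4 Assignments

**Proof of the lower bounds in Theorem 2(2) and 2(3).** We use $H=2$, with $X_1$ and $X_2$ copies of an alphabet $X$. Each letter is also an atom, true at its two copies. For a node $u$, let $u^-$ be $u$ without its last letter, and let $\varepsilon^-=\varepsilon$.

*Programs.* We describe a task as a program with polynomially many lines and Boolean variables. These are represented by atoms to which everyone attends. Initially $at_l$ holds only for the first line $l$. A transition from line $l$ to a different line $l'$, with test $\eta$ and assignments $\beta$, becomes the action

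$$\{!(at_l\wedge\eta),\ at_l:=\bot,\ at_{l'}:=\top\}\cup\beta.$$

Agent $a$ ignores the topic $at_l\wedge\eta$ at the root. So it reaches only the root, and it serves as a test without deleting anything. The goal is $at_{accept}$. Owners will always attend to all topics, so Lemma 5 applies throughout.

*Memory.* Suppose that each node has an *address* in $\{0,1\}^N$, and that every address occurs at some level at most $\Delta$. Suppose that $N$ and $\Delta$ are at most exponential in the input length, so that the program can count to them. Suppose finally that a subroutine $\mathrm{Select}(j)$ makes the atom $z$ true exactly at the nodes whose $j$-th address bit is $1$. Here $j$ is stored in binary in program variables.

We can then simulate a deterministic Turing machine on $2^N$ cells. Each node describes the cell numbered by its address, using an atom $head$ and an atom for each tape symbol. Assignments to these atoms, and to the auxiliary atoms $y$ and $new$, reach all nodes.

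If the truth of $\theta$ depends only on the address, we can test whether it holds somewhere. Set $y:=\theta$, repeat

$$y:=y\vee\neg B_a\neg y\vee\neg B_b\neg y$$

$\Delta$ times, and test $y$ at the root. The machine is simulated as follows:

- *Initialize.* Make all cells blank and set $head:=\top$. For each $j$, run $\mathrm{Select}(j)$ and set $head:=head\wedge\neg z$. Then write the input with the operations below.
- *Read and write.* To read, test whether $head\wedge s$ holds somewhere, for each symbol $s$. To write $s$, set $s:=s\vee head$, and set $s':=s'\wedge\neg head$ for all other symbols $s'$.
- *Move.* Set $new:=\top$. For each $j$, least significant first, run $\mathrm{Select}(j)$ and test whether $head\wedge z$ holds somewhere. This gives bit $j$ of the head position, and a carry variable then gives bit $j$ of the new position. Set $new:=new\wedge z$ or $new:=new\wedge\neg z$ accordingly. Finally set $head:=new$.

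It remains to supply addresses and $\mathrm{Select}$.

*Exponential space.* Let $N$ be polynomial and $X=\{0,\dots,N-1\}$. Bit $j$ of the address of $u$ is $1$ iff $j$ occurs in $u^-$. We can take $\Delta=N+1$.

Let the atoms $z_j$ be initially true everywhere, and let the non-owner ignore $z_j$ exactly at the letter $j$. The program begins with $z_j:=\bot$ for all $j$. Afterwards $z_j$ holds exactly where bit $j$ is $1$, so $\mathrm{Select}(j)$ is $z:=z_j$. This task has no shifts and has height $1$. This proves both lower bounds in (2).

*Doubly exponential space.* Let $k$ be polynomial, $N=2^k$, and $X=(\{1,\dots,k\}\times\{0,1\})\cup\{\mathsf 0,\mathsf 1\}$. For $j\in\{0,1\}^k$, bit $j$ of the address of $u$ is $1$ iff $u^-[j]=\mathsf 1$. By Lemma 6, we can take $\Delta=3\cdot2^k$.

Let $\chi$ be an atom and $\theta$ a Boolean combination of other atoms. The subroutine $\mathrm{Past}(\chi,\theta)$ has four steps:

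1. $A_a\chi:=\top$ and $A_b\chi:=\top$;
2. $\chi:=\top$;
3. $A_a\chi:=own_a\vee\neg\theta$ and $A_b\chi:=own_b\vee\neg\theta$;
4. $\chi:=\bot$.

Everyone always attends to $A_a\chi$ and $A_b\chi$, so steps 1 and 3 reach all nodes. Step 2 does so because of step 1. Step 4 reaches the nodes with no proper prefix satisfying $\theta$. So $\chi$ ends up true exactly at the nodes that have such a prefix. Owners attend to $\chi$ throughout.

Let $g_0$ stand for $\top$. Branching on the bits $j_i$, the subroutine $\mathrm{Select}(j)$ runs

$$\mathrm{Past}(g_i,\ g_{i-1}\wedge(i,j_i))\quad\text{for }i=1,\dots,k,$$

and then $\mathrm{Past}(g_{k+1},\,g_k\wedge\mathsf 0)$ and $\mathrm{Past}(z,\,g_k\wedge\neg g_{k+1}\wedge\mathsf 1)$.

For $i\le k$, induction shows that $g_i$ holds at $u$ iff $(1,j_1)\cdots(i,j_i)$ is a subsequence of $u^-$. Next, $g_{k+1}$ holds iff a $\mathsf 0$ occurs in $u^-$ after the leftmost occurrence of the full subsequence. Finally, $z$ holds iff a $\mathsf 1$ occurs there with no intervening $\mathsf 0$, that is, iff $u^-[j]=\mathsf 1$.

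Give $g_i$ rank $k+2-i$, give the letter and owner atoms rank $k+2$, and give all other atoms rank $0$. Attention to a fluent gets rank one higher than that fluent, and attention to a test gets rank $1$. Then (S1) and (S2) hold. This proves the lower bound in (3). ∎

## C Undecidability

Iterated announcements were used to prove undecidability by Miller and Moss [2005]. Our simulation of counters by irreversible local changes is in the spirit of freezing cellular automata [Goles et al., 2015].

**Proof of Theorem 3.** We reduce from the halting problem for two-counter machines started with both counters at zero [Minsky, 1967].

*Rules.* Add one counter for each control state. The counter $\kappa_0$ of the initial state starts at $1$, and all others at $0$. A *rule* $(Z,\delta)$ adds $\delta(\kappa)\in\{-1,0,1\}$ to each counter $\kappa$. Its use is *legal* if, beforehand, no counter is negative and all counters in $Z$ are zero.

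Each branch of an instruction at state $l$ becomes a rule that updates the state counters and the machine's counters. Its set $Z$ contains all state counters except that of $l$. For a zero branch, $Z$ also contains the tested counter. A further rule $fin$ has $\delta=0$ and tests all state counters except that of the halting state. A decrement at zero makes the next step illegal. So the machine halts iff some sequence of legal steps ends with $fin$.

*The model.* Take $H=2$. Layers $1$ and $2$ each contain a blank world and the marks $ok$, $wave$, and $\kappa^+,\kappa^-$ for every counter $\kappa$. Each mark is also an atom, true at its two copies. Define

$$\mathsf{Here}\,\theta=(own_a\wedge B_a\theta)\vee(own_b\wedge B_b\theta),$$

$$\mathsf{Next}\,\theta=(own_a\wedge B_b\theta)\vee(own_b\wedge B_a\theta).$$

In every reachable tree state, attention and the set of last letters of a node's children will depend only on the level. The valuation will depend only on the level and the last letter. These properties are preserved under Lemma 5. At level $i$, the two formulas then say that $\theta$ holds throughout level $i$ or level $i+1$, respectively.

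"Erase $\mu$ if $\theta$" denotes the revelation $!\neg(\mu\wedge\theta)$, to which everyone attends. It is always applicable, and it only removes the mark $\mu$ from some levels.

*Claim.* In each case of the theorem, the model can be completed so that all reachable states are lucid and the following holds. The positive levels satisfying $\mathsf{Here}\,p$ are $1,\dots,f$ for some finite $f$. The number $f$ never decreases, and it can be made arbitrarily large by actions that remove no mark from any level.

*Proof of Claim, case 1.* Add to layers $1$ and $2$ a world where $p$ and $q$ are false. Make both atoms true elsewhere. Initially, $a$ attends to $p$ nowhere, and $b$ attends to $q$ only at $w_0$. Besides the action in the theorem, include $\{!p\}$ and $\{!q\}$.

We argue by induction on the action sequence. The added world is missing from exactly the levels $1,\dots,f$. Let $f'\le f$ be the value of $f$ at the latest shift, or $0$ if there was none. For odd $i$, agent $a$ attends to $p$ at each of the levels $i-1$ and $i$ iff $i\le f'$. For even $i\ge2$, the same holds for $b$ and $q$. Agent $b$ also attends to $q$ at the root, where $B_bq$ holds. So the state is lucid.

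The topic $p$ reaches the levels up to the least even number that is at least $f'$. The topic $q$ reaches those up to the least such odd number. Hence every action preserves this description. A shift followed by the two revelations increases $f$ by one.

*Proof of Claim, case 2.* Initially $p$ holds only at $w_0$, and $a$ attends to $p$ exactly in layer $1$. By induction, there are even numbers $f\le f'\le f+2$ such that $p$ holds exactly at the levels up to $f$, and $a$ attends to $p$ exactly at the odd levels and the even levels below $f'$. Indeed, $p:=\top$ sets $f$ to $f'$, and the shift sets $f'$ to $f+2$. Owners attend to all topics, so the states are lucid. This proves the claim.

*The remaining actions.* The action $start$ erases $\kappa_0^+$ if $\neg\mathsf{Next}\,p$. It erases every other mark except $ok$ if $\neg\mathsf{Here}\,p$.

The action for a rule $(Z,\delta)$ simultaneously erases:

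- $\kappa^+$ if $\mathsf{Next}\,\neg\kappa^+$, for each $\kappa$ with $\delta(\kappa)=1$;
- $\kappa^-$ if $\mathsf{Next}\,\neg\kappa^-$, for each $\kappa$ with $\delta(\kappa)=-1$;
- $ok$ if
$$\bigvee_{\kappa}(\mathsf{Here}\,\neg\kappa^-\wedge\neg\mathsf{Here}\,\neg\kappa^+)\ \vee\ \bigvee_{\kappa\in Z}(\mathsf{Here}\,\neg\kappa^+\wedge\neg\mathsf{Here}\,\neg\kappa^-).$$

The action for $fin$ also erases $wave$ if $\mathsf{Next}\,\neg wave\wedge\neg\mathsf{Next}\,\neg ok$. The goal says that level $1$ has lost $wave$ and no other mark:

$$B_a\neg wave\wedge\bigwedge_{\mu\ne wave}\neg B_a\neg\mu.$$

Before the first $start$, rule actions have no effect. From now on, $f$ denotes its value at the first $start$. Later uses of $start$ have no effect, by the claim.

After the first $start$, each counter mark $\mu$ occupies an initial segment $1,\dots,len(\mu)$ of the levels. Read the value of $\kappa$ as $len(\kappa^-)-len(\kappa^+)$. As long as all these lengths are positive, the initial values are correct and each rule action adds $\delta$. A rule action erases $ok$ nowhere if its use is legal. Otherwise it leaves some level in $1,\dots,f$ without $ok$.

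*Correctness.* Suppose a sequence of $n$ legal steps ends with $fin$. Raise $f$ to at least $n+2$, apply $start$, apply the sequence, and repeat $fin$ another $f$ times. All lengths stay positive and $ok$ is never erased. So $wave$ disappears level by level, and the goal is reached.

Conversely, take a plan. It contains $start$. By the goal, all lengths stay positive, so $f\ge2$. The plan therefore contains $fin$ after the first $start$. Consider the rule actions from that $start$ up to and including the first such $fin$.

Suppose one of them is illegal. Then some level $i\le f$ lacks $ok$ after this $fin$, and $i\ge2$ by the goal. At that moment $wave$ still occupies the levels $1,\dots,f-1$. It can never be erased from level $i-1$, because level $i$ lacks $ok$. It then cannot be erased from any earlier level, which contradicts the goal. So all these steps are legal, and the machine halts. ∎

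## References

- A. Achilleos. An undecidability proof for the plan existence problem. arXiv:2604.22736, 2026.
- G. Aucher and T. Bolander. Undecidability in epistemic planning. *IJCAI*, 2013.
- C. Baral, G. Gelfond, E. Pontelli and T. C. Son. An action language for multi-agent domains. *Artificial Intelligence* 302, 2022.
- G. Belardinelli and T. Bolander. Attention! Dynamic epistemic logic models of (in)attentive agents. *AAMAS*, 2023.
- G. Belardinelli, T. Bolander and S. Watzl. A logic of general attention using edge-conditioned event models (extended version). arXiv:2505.14539, 2025.
- G. Belardinelli and R. K. Rendsvig. Epistemic planning with attention as a bounded resource. arXiv:2105.09976, 2021.
- T. Bolander. Seeing is believing: Formalising false-belief tasks in dynamic epistemic logic. *Outstanding Contributions to Logic* 12, Springer, 2018.
- T. Bolander and M. B. Andersen. Epistemic planning for single- and multi-agent systems. *Journal of Applied Non-Classical Logics* 21, 2011.
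- T. Bolander, T. Charrier, S. Pinchinat and F. Schwarzentruber. DEL-based epistemic planning: Decidability and complexity. *Artificial Intelligence* 287, 2020.
- T. Bolander, H. van Ditmarsch, A. Herzig, E. Lorini, P. Pardo and F. Schwarzentruber. Announcements to attentive agents. *Journal of Logic, Language and Information* 25, 2016.
- J. A. Brzozowski and F. E. Fich. Languages of R-trivial monoids. *Journal of Computer and System Sciences* 20, 1980.
- A. Burigana, P. Felli, M. Montali and N. Troquard. A semantic approach to decidability in epistemic planning (extended version). arXiv:2307.15485, 2023.
- E. Goles, N. Ollinger and G. Theyssier. Introducing freezing cellular automata. *AUTOMATA*, 2015.
- T. Masopust and M. Thomazo. On Boolean combinations forming piecewise testable languages. *Theoretical Computer Science* 682, 2017.
- J. S. Miller and L. S. Moss. The undecidability of iterated modal relativization. *Studia Logica* 79, 2005.
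- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.
- P. Weis and N. Immerman. Structure theorem and strict alternation hierarchy for FO² on words. *Logical Methods in Computer Science* 5, 2009.
- Q. Yu, X. Wen and Y. Liu. Multi-agent epistemic explanatory diagnosis via reasoning about actions. *IJCAI*, 2013.
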